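# The Best Time Consistent Liquidation Plan for the Mean-Standard Deviation Problem — The Black–Scholes Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who cannot commit sells a divisible asset over an infinite horizon. The price is a geometric Brownian motion with $\kappa=2\mu/\sigma^2\in(0,1)$. For the mean-standard deviation criterion we find the best plan that no later self would abandon for an immediate sale. Up to an explicit critical risk aversion, this plan sells whenever the price pushes up a reference level that trails it. Beyond the critical point only immediate sale remains, and the value drops discontinuously. Except possibly at that point, the value is the limit, as trading becomes frequent, of the best payoff over all pure subgame perfect equilibria, history-dependent ones included. For the mean-variance criterion we show that such equilibria approach the pre-commitment value from every initial position if and only if $\kappa\le(\sqrt5-1)/2$.

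## 1. Introduction

Consider the owner of one unit of a divisible asset with price $X$, where $X_0=x$. If $a_t$ is the amount she still holds at time $t$, her revenue is $R=\int X_t\,(-da_t)$. She would like to solve
$$
\sup_a\ \mathbb E[R]-c\,(\mathrm{Var}[R])^{1/2}\qquad\text{or}\qquad \sup_a\ \mathbb E[R]-c\,\mathrm{Var}[R],\tag{1.1}
$$
where $c>0$. Both problems are time-inconsistent. Strotz [17] advised an agent in this situation to identify the plans that she will in fact carry out, and then to take the best of them.

Most work on mean-risk criteria addresses the first of these tasks, and does so with feedback strategies; see [2, 6] for control problems. For an indivisible asset following a geometric Brownian motion, Pedersen and Peskir [14] find the pre-committed and the dynamically optimal mean-variance selling times. Christensen and Lindensjö [7] show that no equilibrium stopping time exists in their class when $\sigma^2/4<\mu<\sigma^2/2$. The second task was carried out by Huang and Zhou [11, 12] for Markov stopping rules under decreasing impatience.

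Our starting point is the paper of Bayraktar, Zhang and Zhou [3]. They bring the liquidation strategies of [4] to problem (1.1), and prove that on a finite absorbing Markov chain the mean-standard deviation problem has a Markov equilibrium. They also show that an optimal one need not exist. They leave the mean-variance problem open, because there the remaining inventory changes the preferences of later selves [3, Remark 3.1].

In this paper we take up Strotz's second task without the Markov restriction. The price is a geometric Brownian motion with $\kappa=2\mu/\sigma^2\in(0,1)$. The selves trade at intervals of length $h$, may condition on the whole past, and we let $h\to0$.

For the mean-standard deviation criterion and small $h$, the equilibrium plans are exactly those that every self weakly prefers to an immediate sale. We call such plans *consistent*, and we find the unique best one in continuous time (Theorem 2.1). It holds the asset if and only if
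$$
c\le c^*(\kappa):=\max_{0<r<1}\ \frac{r-\big(r/(1-\kappa^2+\kappa^2r)\big)^{1/(1-\kappa)}}{\sqrt{r(1-r)}}.\tag{1.2}
$$
In that case the investor keeps a reference price. She raises it, and sells, whenever the market price reaches it. She lowers it whenever the market price falls to a fixed fraction of it. For $c\ne c^*$ the best equilibrium payoffs converge to the continuous-time value (Theorem 2.2). The same value is an upper bound for consistent plans in Itô models with $2\mu_t/\sigma_t^2\le\kappa$, and is achievable in those with $2\mu_t/\sigma_t^2\ge\kappa$, provided $\sigma_t>0$ and $\int_0^\infty\sigma_t^2dt=\infty$.

For the mean-variance criterion, equilibria exist for all small $h$. Their best payoff tends to the *pre-commitment* value if and only if
$$
\kappa(1+\kappa)\,\min\{1,2cx\}^{1-\kappa}\le1\tag{1.3}
$$
(Theorem 3.1). The authors of [3] favour the standard deviation because it scales with the inventory. Measured by the cost of being unable to commit, the ranking can be the opposite. Under (1.3) the mean-variance investor loses nothing in the limit, whereas the mean-standard deviation investor loses whenever commitment would beat an immediate sale (Proposition 4.1).

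Two ideas drive the proofs. The first is an explicit family of sharp lower bounds for the variance, indexed by the largest ratio of promised revenue to current position that a plan ever reaches. Evaluating the bound where this ratio is largest yields (1.2). The second is needed for the mean-variance problem, where the threat of an immediate sale is not credible. There we punish a deviating self with a lottery between two continuations. Her successor is indifferent between them, but their means differ, so she bears additional variance.

Several ingredients have precedents. Supporting a path by punishments that restart after each deviation is due to Abreu [1], and best history-dependent equilibria of a present-biased saver are studied in [5]. Consistency is the analogue for liquidation of the equilibrium condition in [10]. A state variable that moves when a participation constraint binds is familiar from self-enforcing contracts [18]. Our variance bound is a Bellman function ruled by tangents to a non-convex domain, as in Slavin and Vasyunin [16]. Gradual sale at new price maxima appears under expected utility in [9], and the computation in Proposition 3.1 is in the spirit of Azéma and Yor [8].

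Section 2 treats the mean-standard deviation problem and Section 3 the mean-variance problem. Section 4 compares the answers with pre-commitment. Appendix A contains the elementary computations.

## 2. Mean-Standard Deviation Problem

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $W$ be an $(\mathcal F_t)$-Brownian motion. The price follows
$$
dX_t=X_t(\mu_t\,dt+\sigma_t\,dW_t),\qquad X_0=x>0 .
$$
The coefficients are progressively measurable, $\mu$ and $\sigma^2$ are locally integrable, $\sigma>0$, and $\int_0^\infty\sigma_t^2dt=\infty$. Put $\kappa_t=2\mu_t/\sigma_t^2$. Throughout, we fix $\kappa\in(0,1)$ and write $\nu=1-\kappa$ and $Y=X^\nu$. Then
$$
dY_t/Y_t=\nu\sigma_t\,dW_t+\tfrac12\nu\sigma_t^2(\kappa_t-\kappa)\,dt .
$$
In the *Black–Scholes case*, $\mu$ and $\sigma$ are constants, $\kappa_t=\kappa$, and the filtration is generated by $W$. Then $Y$ is a martingale that tends to $0$. A subscript $t$ on $\mathbb E$, $\mathbb P$ or $\mathrm{Var}$ denotes conditioning on $\mathcal F_t$.

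**Remark 2.1.** The other Black–Scholes parameters are degenerate. If $\mu\le0$, an immediate sale is optimal. If $2\mu\ge\sigma^2$, the price reaches every higher level, so arbitrarily large revenues are available without risk.

### 2.1. Equilibrium Plans and Consistent Plans

**Definition 2.1.** A *plan* is an adapted, right-continuous, nonincreasing process $a$ with values in $[0,1]$ and $a_{0-}=1$, whose cash process $C_t=\int_{[0,t]}X_s(-da_s)$ has a square integrable limit $R$. The plan $a\equiv0$ is the *immediate sale*.

The position, promised revenue, expected gain and variance of a plan are
$$
Z_t=a_tX_t,\qquad M_t=\mathbb E_t[R]-C_t,\qquad U_t=M_t-Z_t,\qquad V_t=\mathrm{Var}_t[R].
$$
Its value is $K(a)=x+U_0-c\sqrt{V_0}$. With $\tau_\theta=\inf\{t:a_t\le\theta\}$ and $X_\infty:=0$, we have
$$
C_t+Z_t=x+\int_0^ta_s\,dX_s,\qquad R=\int_0^1X_{\tau_\theta}d\theta,\qquad R-C_t=\int_0^{a_t}X_{\tau_\theta}d\theta.\tag{2.1}
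$$

**Definition 2.2.** A plan is *consistent* if
$$
U_t\ge c\sqrt{V_t}\quad\text{a.s.}\tag{2.2}
$$
for all $t\ge0$. It is *$h$-consistent* if it trades only at the dates $0,h,2h,\dots$ and satisfies (2.2) at these dates.

In the Black–Scholes case we also consider the following game. Self $n$ observes the price path on $[0,nh]$ and all earlier holdings, and chooses how much of the remaining asset to keep. Her payoff is the conditional mean of the revenue minus $c$ times its conditional standard deviation. It is $-\infty$ if the conditional second moment is infinite.

**Definition 2.3.** An *equilibrium* is a sequence of Borel decision rules, one for each self, such that no self gains by changing her action after any history. Its outcome is an *equilibrium plan*.

Markov equilibria in the sense of [3], applied to the sampled price, are a special case.

**Proposition 2.1.** *In the Black–Scholes case every equilibrium plan is $h$-consistent. The converse holds if $e^{\mu h}\big(1-c\sqrt{e^{\sigma^2h}-1}\big)\le1$, and hence for all small $h$.*

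*Proof.* The first claim holds because each self may sell everything.

For the converse, represent the given plan by Borel functions of the price path. Call a price history *good* if, conditionally on it, the revenue is square integrable and (2.2) holds now and a.s. at all later dates. The initial history is good, and a good history is a.s. followed by good ones. Let the selves follow the plan as long as all histories have been good and nobody has deviated. Otherwise let them sell everything.

A self who departs from this rule and keeps a position $z$ sees it sold at the next date. She values it at $ze^{\mu h}(1-c\sqrt{e^{\sigma^2h}-1})\le z$. Thus deviating is no better than selling everything, and by (2.2) complying is no worse. ∎

### 2.2. Trailing Plans

For $r\in(0,1)$ put
$$
A=1-\kappa^2(1-r),\qquad d=(r/A)^{1/\nu}\in(0,1),\qquad \ell(r)=\frac rd,\qquad \Gamma(r)=\frac{r-d}{\sqrt{r(1-r)}},
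$$
and for $\xi\in[d,1]$ put
$$
m_r(\xi)=\frac{A\xi^\nu-\kappa r}{\nu},\qquad v_r(\xi)=2m_r(\xi)-m_r(\xi)^2-r .
$$
Note that $m_r(d)=r$ and $m_r(1)=\ell_1:=1+\kappa(1-r)$, and that $c^*=\max\Gamma$. The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *The map $\ell$ is a decreasing homeomorphism of $(0,1)$ onto $(1,\infty)$. The function $\Gamma$ increases strictly from $0$ to $c^*$ and then decreases strictly to $0$. For each $r$, the ratio $m_r(\xi)/\xi$ decreases strictly from $\ell(r)$ to $\ell_1$ on $[d,1]$.*

Fix $\xi_0\in[d,1]$. The two-sided Skorokhod map [13] gives continuous, adapted, nondecreasing processes $\Lambda^\pm$, starting at $0$, such that
$$
B_t=(x/\xi_0)\,e^{\Lambda^+_t-\Lambda^-_t}\qquad\text{satisfies}\qquad \xi_t:=X_t/B_t\in[d,1].
$$
Here $\Lambda^+$ grows only when $\xi_t=1$, and $\Lambda^-$ only when $\xi_t=d$. The process $B$ is the reference price.

**Definition 2.4.** The *trailing plan* with parameters $(r,\xi_0)$ is
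$$
a_t=\exp\big(-(1+\kappa)\Lambda_t^+\big).
$$

**Lemma 2.2.** *Suppose $\kappa_t\equiv\kappa$. The trailing plan has bounded revenue and, with $b_t=a_tB_t$,*
$$
Z_t=b_t\xi_t,\qquad M_t=b_t\,m_r(\xi_t),\qquad V_t=b_t^2\,v_r(\xi_t).
$$

*Proof.* We have $b=B_0e^{-\kappa\Lambda^+-\Lambda^-}$ and $dC=(1+\kappa)b\,d\Lambda^+$. Hence $b\le B_0$ and $C\le(1+\kappa)B_0/\kappa$. Also $b\le X/d\to0$.

Let $M^\circ=b\,m_r(\xi)=(AbB^{-\nu}Y-\kappa rb)/\nu$. Since $bB^{-\nu}=B_0^\kappa e^{-\Lambda^+-\kappa\Lambda^-}$,
$$
\nu\,dM^\circ=AbB^{-\nu}dY-b(A\xi^\nu-\kappa^2r)\,d\Lambda^+-\kappa b(A\xi^\nu-r)\,d\Lambda^- .
$$
The last term vanishes because $Ad^\nu=r$. The middle term equals $-\nu\,dC$ because $A-\kappa^2r=\nu(1+\kappa)$. So $C+M^\circ$ is a bounded martingale with limit $R$, and $M=M^\circ$. Next,
$$
d\big(C^2+2CM+2bM-rb^2\big)=2(C+b)\,d(C+M)+2(M-b)\,dC+2(M-rb)\,db .
$$
At $\xi=d$ we have $M=rb$. At $\xi=1$ we have $M-b=\kappa(1-r)b$ and $M-rb=(1+\kappa)(1-r)b$. Thus the last two terms sum to zero. The process on the left is therefore a bounded martingale with limit $R^2$, which gives the formula for $V$. ∎

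### 2.3. A Lower Bound for the Variance

Let $Q=A/(1-A)$. On the cone $\{z\ge0,\ m\le\ell(r)z\}$ define
$$
\Phi_r(z,m)=\begin{cases}Q\,\big((m-z)^+\big)^2,& m\le\ell_1z,\\[2pt] b^2v_r(\xi),&(z,m)=(b\xi,\ b\,m_r(\xi)),\quad b>0,\ \xi\in[d,1].\end{cases}
$$
Let $O=\{z>0,\ m<\ell(r)z\}$. The following properties are checked in Appendix A.2.

**Lemma 2.3.** *The function $\Phi=\Phi_r$ is homogeneous of degree two and jointly continuous in $(r,z,m)$. Moreover:*

*(i) $\Phi-Q((m-z)^+)^2$ is $C^2$ on $O$.*

*(ii) $\Phi_z\le0$ and $\Phi_z+\Phi_m\le0$ on $O$.*

*(iii) As a function of $w=z^\nu$ and $m$, the sum $N=m^2+\Phi$ has a positive semidefinite Hessian on $O$. On the ray $m=z$ we use the value from the side $m<z$.*

*(iv) As a function of $m/z$, the ratio $\Phi/(m-z)^2$ equals $Q$ on $(1,\ell_1]$ and increases strictly to $\Gamma(r)^{-2}$ on $[\ell_1,\ell(r)]$.*

*(v) Where $\ell_1z<m<\ell(r)z$, the function $\sqrt\Phi$ is strictly convex in $m$ and strictly increasing in $r$.*

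**Proposition 2.2.** *Suppose $\kappa_t\le\kappa$. If a plan satisfies $M_t\le\ell(r)Z_t$ for all $t$, then*
$$
V_t\ge\Phi_r(Z_t,M_t)\quad\text{for all }t .
$$

*Proof.* Fix $\delta>0$, and put $Z^\delta=(a+\delta)X$ and $\bar R_t=\mathbb E_t[R]=C_t+M_t$. The process $(Z^\delta,M)$ and its left limits stay in $O$. Consider
$$
\Psi=\bar R^2+\Phi(Z^\delta,M).
$$
Itô's formula holds for functions of one variable with a Lipschitz derivative [15, Theorem IV.71], in particular for $(u^+)^2$. By Lemma 2.3(i) it therefore applies to $\Psi$. Apart from an integral against the martingale $\bar R$, it produces four terms.

1. The integral of $N_w\,(a_-+\delta)^\nu$ against $Y$. This is a local submartingale, because $N_w\le0$ and $Y$ is a supermartingale.

2. The integral of $-(\Phi_z+\Phi_m)$ against the continuous part of $C$. This is nondecreasing by Lemma 2.3(ii).

3. One half of the Hessian of $N$, integrated against the continuous covariation of $((Z^\delta)^\nu,\bar R)$. This is nondecreasing by Lemma 2.3(iii).

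4. The sum of the jump terms $\Phi(Z^\delta,M)-\Phi(Z^\delta_-,M_-)-\Phi_m(Z^\delta_-,M_-)\Delta\bar R+(\Delta\bar R)^2$.

Each jump term is nonnegative. Indeed, the point $(Z^\delta_-,M_-+\Delta\bar R)=(Z^\delta+\Delta C,M+\Delta C)$ lies in $O$. By Lemma 2.3(ii), the value of $\Phi$ there is at most $\Phi(Z^\delta,M)$. It remains to use the convexity of $N$ in $m$.

Hence $\Psi$ is a local submartingale. By Lemma 2.3(iv), $0\le\Phi(Z^\delta,M)\le\Gamma(r)^{-2}M^2$, and $0\le M\le\bar R$. Doob's inequality shows that $\Psi$ is a true submartingale. Since $\mathbb E[M_T^2]\le\mathbb E[(R-C_T)^2]\to0$, it converges to $R^2$ in $L^1$. Thus $V_t\ge\Phi(Z_t^\delta,M_t)$, and we let $\delta\downarrow0$. ∎

By Lemma 2.2, trailing plans attain this bound when $\kappa_t\equiv\kappa$. Define
$$
f_r(u)=u-c\sqrt{\Phi_r(1,1+u)},\qquad k_r=\max_{d\le\xi\le1}\frac{m_r(\xi)-c\sqrt{v_r(\xi)}}{\xi}.
$$

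**Corollary 2.1.** *Under the assumptions of Proposition 2.2, if $U_0\ge0$ then*
$$
K(a)\le x\big(1+f_r(U_0/x)\big)\le x\max\{1,k_r\}.
$$

*Proof.* Since $Z_0\le x$, Lemma 2.3(ii) gives $V_0\ge\Phi(Z_0,Z_0+U_0)\ge\Phi(x,x+U_0)$. The function $f_r$ is linear on $[0,\ell_1-1]$, and its maximum on $[\ell_1-1,\ell(r)-1]$ is $k_r-1$. ∎

Consistency supplies the bound on $M/Z$ that these results require.

**Lemma 2.4.** *Suppose $\kappa_t\le\kappa$. There is a constant $\bar\ell=\bar\ell(\kappa,c)$ such that (2.2) at time $t$ implies $M_t\le\bar\ell Z_t$.*

*Proof.* We have $R-C_t\le a_t\sup_{u\ge t}X_u$. The maximal inequality for $Y$ gives $\mathbb P_t(R-C_t>s)\le(Z_t/s)^\nu$. Using $(y-s)^+\le y^2/(4s)$ and (2.2), we obtain for all $s>0$
$$
M_t\le \frac{Z_t^\nu s^\kappa}{\kappa}+\frac{V_t+M_t^2}{4s}\le \frac{Z_t^\nu s^\kappa}{\kappa}+\frac{(1+c^{-2})M_t^2}{4s}.
$$
On $\{M_t>0\}$ take $s=(1+c^{-2})M_t/2$. ∎

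### 2.4. The Optimal Consistent Plan

For $c\le c^*$, let $r_c$ be the smallest solution of $\Gamma(r)=c$ and put $k(\kappa,c)=k_{r_c}$. For $c>c^*$, put $k(\kappa,c)=1$.

**Theorem 2.1.** *Let $\kappa\in(0,1)$ and $c>0$.*

*(i) If $\kappa_t\le\kappa$, every consistent plan satisfies $K(a)\le x\,k(\kappa,c)$. If moreover $c>c^*$, the immediate sale is the only consistent plan.*

*(ii) If $\kappa_t\ge\kappa$, some consistent plan satisfies $K(a)\ge x\,k(\kappa,c)$.*

*(iii) Let $c\le c^*$. Then $k(\kappa,c)>1$, and the maximum defining $k_{r_c}$ is attained at a single point $\xi_c$. In the Black–Scholes case, the trailing plan with parameters $(r_c,\xi_c)$ is the unique optimal consistent plan.*

*Proof.* (i) Let $a$ be consistent. By Lemma 2.4 there is a least constant $\ell^*\ge1$ such that $M_t\le\ell^*Z_t$ a.s. for all $t$.

If $\ell^*=1$, then $U\equiv0$ and $V\equiv0$, so $C+Z\equiv x$. By (2.1), $\int a\,dX\equiv0$, and $a$ is the immediate sale.

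Otherwise choose $r$ with $\ell(r)=\ell^*$. Consistency and Proposition 2.2 give $U_t^2\ge c^2\Phi_r(Z_t,M_t)$. For suitable $t$, the ratio $M_t/Z_t$ comes as close to $\ell^*$ as we wish with positive probability. By homogeneity and continuity,
$$
(\ell^*-1)^2\ge c^2\,\Phi_r(1,\ell^*).\tag{2.3}
$$
By Lemma 2.3(iv) this says that $\Gamma(r)\ge c$. Hence $c\le c^*$ and $r\ge r_c$, so $M\le\ell(r_c)Z$. For $r=r_c$, Lemma 2.3(iv) also gives $c^2Q<1$. Thus $f_{r_c}$ has positive slope on $[0,\ell_1-1]$, and $k_{r_c}>1$. Corollary 2.1 now yields the bound.

(ii) We may assume $c\le c^*$. Suppose first that $\kappa_t\equiv\kappa$. By Lemmas 2.1, 2.2 and 2.3(iv), a trailing plan satisfies
$$
U_t\ge\Gamma(r)\sqrt{V_t},\qquad U_t\ge\kappa(1-r)Z_t>0 .\tag{2.4}
$$
For $r=r_c$ it is therefore consistent, and the best choice of $\xi_0$ gives the value $xk_{r_c}$.

In general, write $X=\tilde Xe^{G}$, where $G_t=\frac12\int_0^t(\kappa_s-\kappa)\sigma_s^2ds$ is nondecreasing. Let $\tilde a$ be the plan just constructed for the price $\tilde X$, and mark its associated processes by tildes. Put
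$$
\rho_t=\exp\Big(-\int_0^t\frac{\tilde Z}{\tilde U}\,dG\Big),\qquad a=\rho\,e^{-G}\tilde a .
$$
Then $a$ is nonincreasing, $Z=\rho\tilde Z$, and
$$
dC=\rho\,d\tilde C+\rho\tilde Z\big(1+\tilde Z/\tilde U\big)dG=\rho\,d\tilde C-\tilde M\,d\rho .
$$
Thus $d(C+\rho\tilde M)=\rho\,d(\tilde C+\tilde M)$. So $C+\rho\tilde M$ is an $L^2$-bounded martingale with limit $R$. It follows that
$$
U_t=\rho_t\tilde U_t,\qquad V_t=\mathbb E_t\int_t^\infty\rho^2\,d\langle\tilde C+\tilde M\rangle\le\rho_t^2\tilde V_t .
$$
Hence $a$ is consistent and $K(a)\ge xk_{r_c}$.

(iii) We saw in (i) that $k_{r_c}>1$. The function $f_{r_c}$ is increasing on $[0,\ell_1-1]$ and strictly concave afterwards, by Lemma 2.3(v). It therefore has a unique maximizer $u_c$, which determines $\xi_c$. Let $a^c$ be the corresponding trailing plan. It is optimal by (i) and (ii).

Let $a$ be any optimal consistent plan. By Minkowski's inequality, $(a+a^c)/2$ is consistent and optimal as well. By Corollary 2.1, all three plans have $U_0=xu_c$, and hence also the same variance. The parallelogram law gives $R=R^c$. Then, by (2.1),
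$$
D_t:=\int_0^t(a-a^c)\,dX=U^c_t-U_t,\qquad |D_t|\le\min\{\|R^c\|_\infty,\ \ell(r_c)X_t\}\le L\sqrt{X_t}
$$
for a constant $L$. Under the equivalent martingale measure on $\mathcal F_T$, the process $D$ is a bounded martingale on $[0,T]$. Therefore $|D_t|\le L\sqrt{X_t}\,e^{-\sigma^2(T-t)/8}$. Letting $T\to\infty$ gives $D\equiv0$, and so $a=a^c$. ∎

**Remark 2.2.** Along the optimal plan, (2.2) is an equality exactly when $X_t=dB_t$. At such moments the current self is about to give up, and lowering the reference price keeps her in. The selling exponent $1+\kappa$ does not depend on $c$. Risk aversion determines only the initial reference price and the tolerated drawdown.

### 2.5. The Limit of Frequent Trading

Let $K^h$ be the supremum of $K(a)$ over all equilibrium plans with step $h$.

**Theorem 2.2.** *Consider the Black–Scholes case with $\kappa\in(0,1)$. If $c<c^*$, then $K^h\to x\,k(\kappa,c)$ as $h\to0$. If $c>c^*$, then for all small $h$ the immediate sale is the only equilibrium plan.*

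*Proof.* By Proposition 2.1 we may work with $h$-consistent plans.

*Upper bound.* Let $h_n\to0$, and let $a^n$ be $h_n$-consistent plans other than the immediate sale. Let $\ell_n^*\le\bar\ell$ be the least constant such that $M\le\ell^*_nZ$ at all trading dates. Since $U_0=(e^{\mu h_n}-1)Z_0+\mathbb E[U_{h_n}]>0$, we have $\ell_n^*>1$. If $t'$ is the first trading date after $t$, then
$$
M_t=\mathbb E_t\big[M_{t'}+(a^n_t-a^n_{t'})X_{t'}\big]\le\ell_n^*\,a^n_t\,\mathbb E_t[X_{t'}]\le e^{\mu h_n}\ell_n^*Z_t .
$$
Choose $r_n$ with $\ell(r_n)=e^{\mu h_n}\ell_n^*$. As before, (2.3) holds for $r_n$ and $\ell_n^*$. In particular $Q\le c^{-2}$ for the parameter $r_n$, which keeps $r_n$ away from $1$. The bound $\ell_n^*\le\bar\ell$ keeps it away from $0$.

Passing to the limit in (2.3) shows that $\Gamma(r)\ge c$ for every limit point $r$ of $(r_n)$. If $c>c^*$, this is impossible, which proves the second claim. If $c<c^*$, then $\min\{r_n,r_c\}\to r_c$. Corollary 2.1 with this parameter gives $\limsup K(a^n)\le xk_{r_c}$.

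*Lower bound.* Let $c<c^*$. By Lemma 2.1, $\Gamma(r)>c$ for $r$ slightly above $r_c$. Take the best trailing plan with this $r$, and postpone each sale to the first trading date at or after it.

Given $\mathcal F_{\tau_\theta}$, the price received for the share $\theta$ is multiplied by a factor with mean at least $1$. This factor is within $\varepsilon(h)$ of $1$ in $L^2$, where $\varepsilon(h)\to0$. For $\theta<a_t$ and $\tau_\theta<\infty$,
$$
X_{\tau_\theta}\le b_{\tau_\theta}/\theta\le b_t\,(\theta/a_t)^{\kappa/(1+\kappa)}/\theta .
$$
By (2.1) and Minkowski's inequality, at a trading date $t$ the postponement does not lower $U_t$, and it raises $\sqrt{V_t}$ by at most $\varepsilon(h)(1+\kappa)b_t/\kappa$. By (2.4), the original plan has the margin
$$
U_t-c\sqrt{V_t}\ge\big(1-c/\Gamma(r)\big)\,\kappa(1-r)\,d\,b_t .
$$
So the postponed plan is $h$-consistent for small $h$, and $\liminf K^h\ge xk_r$. Finally let $r\downarrow r_c$. ∎

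## 3. Mean-Variance Problem

In this section we stay in the Black–Scholes case and replace the standard deviation by the variance in Definition 2.3. The advantage of a plan over an immediate sale at time $t$ is its *surplus* $S_t=U_t-cV_t$. Its value is $J(a)=x+S_0$. Let $J^*$ be the supremum of $J$ over all continuous-time plans, and let $J^h$ be its supremum over equilibrium plans with step $h$.

We first solve the pre-commitment problem. Let $b^*$ be the unique solution of
$$
b\,\big(1-\kappa\min\{1,x/b\}^\nu\big)=\frac{\kappa}{2c(1+\kappa)},\tag{3.1}
$$
whose left side increases from $0$ to $\infty$. Put
$$
B_t=b^*\vee\max_{s\le t}X_s,\qquad \xi_t=X_t/B_t,\qquad b_t=b^*(B_0/B_t)^\kappa,\qquad a_t^*=b_t/B_t .
$$

**Proposition 3.1.** *Every plan satisfies $J(a)\le J(a^*)-c\,\mathrm{Var}[R-R^*]$. Along $a^*$,*
$$
M^*_t=(1+\kappa)b_t\xi_t^\nu,\qquad V^*_t=2b_tM^*_t-(M^*_t)^2 .\tag{3.2}
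$$

*Proof.* For $y>0$, the level $B_te^y$ is reached after time $t$ with conditional probability $\xi_t^\nu e^{-\nu y}$. Moreover,
$$
R^*-C^*_t=\int_0^\infty(1+\kappa)b_te^{-\kappa y}\,\mathbf 1\{B_te^y\text{ is reached}\}\,dy .\tag{3.3}
$$
Integration gives the mean in (3.2). The second moment is
$$
2(1+\kappa)^2b_t^2\xi_t^\nu\int_0^\infty e^{-y}\,\frac{1-e^{-\kappa y}}\kappa\,dy=2(1+\kappa)b_t^2\xi_t^\nu .
$$

Let $\gamma=(1+\kappa)b^*/\kappa$ and $H=\gamma(B_0/B_\infty)^\kappa$. Then $R^*+H$ is constant, and $\mathbb E_t[H]=\gamma(B_0/B_t)^\kappa(1-\kappa\xi_t^\nu)$. By (3.1), $\mathbb E[H]=1/(2c)$. Expanding the variance around $R^*$ gives
$$
J(a)-J(a^*)=2c\,\mathbb E[H(R-R^*)]-c\,\mathrm{Var}[R-R^*].
$$
For every stopping time $\tau$,
$$
\mathbb E[HX_\tau]=\gamma B_0^\kappa\,\mathbb E\big[Y_\tau(\xi_\tau^\kappa-\kappa\xi_\tau);\ \tau<\infty\big]\le\nu\gamma B_0^\kappa x^\nu .
$$
Equality holds when $\tau$ is the hitting time of a level at least $B_0$. The plan $a^*$ sells every share at such a time. By (2.1), $\mathbb E[HR]\le\mathbb E[HR^*]$. ∎

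By (3.2), the surplus of $a^*$ is $b_t\xi_t^\nu F(b_t,\xi_t)$, where
$$
F(b,\xi)=(1+\kappa)(1-2cb)+c(1+\kappa)^2b\,\xi^\nu-\xi^\kappa .
$$
Let $\bar b=\frac1{2c}\min\{1,\kappa/(1-\kappa^2)\}$. Appendix A.3 shows that
$$
F(b,\xi)\ge\kappa(1-b/\bar b)\qquad\text{for }0\le b\le\bar b,\ \ 0\le\xi\le1 .\tag{3.4}
$$
By (3.1), we always have $2cb^*\le\kappa/(1-\kappa^2)$. Evaluating the left side of (3.1) at $b=1/(2c)$ shows that
$$
(1.3)\iff 2cb^*\le1\iff b^*\le\bar b .\tag{3.5}
$$

So under (1.3) no self prefers an immediate sale to $a^*$. This is not yet enough. A self with a small position is nearly risk neutral and will not carry out a threat to sell it. We need credible punishments, and we build them from the following plans.

**Definition 3.1.** Let $0<\beta\le b_0$. Start at a trading date with price $X$ and position $z\in(0,b_0]$, and put $B_0=Xb_0/z$. After $n$ further dates, let $B_n$ be the maximum of $B_0$ and the prices at these dates, and let
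$$
b_n=\max\{b_0(B_0/B_n)^\kappa,\ \beta\}.
$$
The *cap plan* with initial cap $b_0$ and floor $\beta$ holds $b_n/B_n$ shares.

Let $\zeta$ be a one-period gross return, and put $\varepsilon=\varepsilon(h)=\mathbb E[(\zeta-1)^2\mid\zeta\ge1]^{1/2}$. Then $\varepsilon\to0$ as $h\to0$, and we assume $\varepsilon\le1$.

**Lemma 3.1.** *There is a constant $L=L(\kappa)$ with the following property. At a trading date $t$ where a cap plan has cap $b$ and position $b\xi$,*
$$
M_t\ge(1+\kappa)b\xi^\nu,\qquad V_t+M_t^2\le\big(2(1+\kappa)b+L(\varepsilon b+\beta)\big)b\xi^\nu,\qquad \mathbb P_t(R>C_t)\le\xi^\nu .
$$
*In particular, $S_t\ge b\xi^\nu\big(F(b,\xi)-cL(\varepsilon b+\beta)\big)$.*

*Proof.* Write $B$ for the current value of $B_n$. For $y>0$, let $E_y$ be the event that the price is at least $Be^y$ at some later trading date. Let $O_y$ be the first such price divided by $Be^y$, with $O_y=0$ off $E_y$.

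The normal law has an increasing hazard rate. So, given $E_y$, the variable $O_y$ is stochastically dominated by $\zeta$ given $\{\zeta\ge1\}$. This and optional stopping for $Y$ give $\mathbb E_t[O_y^\nu]=p_y:=\xi^\nu e^{-\nu y}$. Hence
$$
\mathbb P_t(E_y)\le p_y\le\mathbb E_t[O_y],\qquad \mathbb E_t\big[(O_y-\mathbf 1_{E_y})^2\big]\le\varepsilon^2p_y .
$$
With $g(y)=\max\{be^{-\kappa y},\beta\}$, we have $R-C_t=\int_0^\infty(g-g')O_y\,dy$. This gives the third inequality, and also
$$
M_t\ge\int_0^\infty(g-g')p_y\,dy=\xi^\nu\Big(b+\kappa\int_0^\infty ge^{-\nu y}dy\Big)\ge(1+\kappa)b\xi^\nu .
$$
Next, $0\le g-g'\le(1+\kappa)be^{-\kappa y}+\beta$. By Minkowski's inequality and the computation after (3.3),
$$
(V_t+M_t^2)^{1/2}\le\Big(\sqrt{2(1+\kappa)}\,b+\frac4\nu(\varepsilon b+\beta)\Big)\xi^{\nu/2}.
$$
Square this and use $\varepsilon b+\beta\le2b$. ∎

**Proposition 3.2.** *Fix $b_0\in(0,\bar b)$ and a sufficiently small $\beta>0$. For all small $h$, the cap plan with initial cap $b_0$, floor $\beta$ and initial position $\min\{x,b_0\}$ is an equilibrium plan.*

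*Proof.* Put $\delta=\kappa(1-b_0/\bar b)/2$. Take $\beta\le b_0$ with $cL\beta\le\delta/2$, and $h$ so small that $cL\varepsilon b_0\le\delta/2$. By Lemma 3.1 and (3.4), every cap plan with cap at most $b_0$ and floor at most $\beta$ satisfies
$$
S\ge\delta b\xi^\nu=\delta b^\kappa Z^\nu .\tag{3.6}
$$

*Step 1: a guaranteed surplus.* Let $L_1=4+2L$, $\beta_1=\delta\beta/(4L_1)$, $\beta_2=\beta$ and $z_*=(\nu\delta)^{1/\kappa}\beta_1$. Define
$$
\Pi(z)=\begin{cases}z_*^\kappa z^\nu/\nu,&z\le z_*,\\ z+\kappa z_*/\nu,&z\ge z_*,\end{cases}\qquad P(z)=\Pi(z)-z .
$$
The function $P$ is $C^1$, concave and nondecreasing, and
$$
\frac\kappa\nu\min\{z,z_*\}\le P(z)\le\delta\beta_1^\kappa\min\{z,\beta_1\}^\nu .\tag{3.7}
$$
Write $z^-$ for the position a self inherits before she trades. Consider a cap plan as above with floor at least $\beta_1$. A self who follows it either keeps $z^-$ or sells down to the cap. In both cases $Z\ge\min\{z^-,\beta_1\}$. So (3.6) and (3.7) give
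$$
S\ge P(z^-).\tag{3.8}
$$

*Step 2: two continuations with equal surplus.* For $i=1,2$, consider the cap plan whose cap and floor both equal $\beta_i$. By (2.1) and dominated convergence, its surplus is a continuous function of the starting position. It vanishes at $0$ and is at least $P(z)$ at $\min\{z,\beta_i\}$.

Given an inherited position $z>0$, *continuation $i$* sells at once down to the smallest position at which this surplus equals $P(z)$, and then follows the cap plan. That position is monotone in $z$, hence Borel. Continuation $i$ satisfies (3.8) at all dates, with equality at the first.

Let $U_i(z)$ and $V_i(z)$ be its initial expected gain and variance. By Lemma 3.1 and (3.6),
$$
V_1(z)\le L_1\beta_1^2\xi^\nu\le L_1\beta_1P(z)/\delta=\beta P(z)/4 .
$$
For continuation 2, (3.6) and (3.7) give $\xi^\nu\le\beta_1/\beta\le1/2$. The Cauchy–Schwarz inequality and Lemma 3.1 give $M^2\le(V_2+M^2)\xi^\nu$. Therefore
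$$
V_2(z)\ge\frac{M^2}{2\xi^\nu}\ge\frac{\beta M}2\ge\frac{\beta P(z)}2 .
$$
Since $U_i=P+cV_i$, we conclude that
$$
U_2(z)-U_1(z)\ge c\beta P(z)/4,\qquad 0\le U_i(z)\le\sqrt{L_1}\,\beta .\tag{3.9}
$$

*Step 3: the strategies.* Play begins with the plan in the statement. If self $n$ departs from the plan in force, then continuation $I$ comes into force at date $(n+1)h$. Here $I\in\{1,2\}$ is determined by the sign of
$$
2\log X_{(n+1/2)h}-\log X_{nh}-\log X_{(n+1)h}.
$$
This is a fair coin, independent of $\mathcal F_{nh}$ and of the prices at all trading dates.

By (3.8), a self who complies has surplus at least $P(z^-)$. Since $P$ is nondecreasing and $P(0)=0$, it suffices to show that a self who deviates and keeps a position $z>0$ has surplus at most $P(z)$.

*Step 4: deviations do not pay.* By the law of total variance, her surplus is
$$
(e^{\mu h}-1)z+\mathbb E[P(z\zeta)]-c\,\Sigma(z)=P(z)+\big(\mathbb E[\Pi(z\zeta)]-\Pi(z)\big)-c\,\Sigma(z),
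$$
where $\Sigma(z)=\mathrm{Var}[z\zeta+U_I(z\zeta)]$. The generator of $X$ maps $\Pi$ to $\mu z\mathbf 1_{\{z>z_*\}}$. Hence, for $h\le1$,
$$
\mathbb E[\Pi(z\zeta)]-\Pi(z)\le L_2\,h\min\{z,z^2\},\tag{3.10}
$$
with $L_2$ independent of $h$ and $z$. For small $h$ we have $\mathbb P(\zeta\ge1)\ge1/4$. Conditioning on $\zeta$ and using (3.7) and (3.9), we get
$$
\Sigma(z)\ge\tfrac14\,\mathbb E\big[(U_2(z\zeta)-U_1(z\zeta))^2\big]\ge\lambda\min\{z,1\}^2,
$$
with $\lambda>0$ independent of $h$ and $z$.

If $z\le h^{-3/4}$, the right side of (3.10) is at most $L_2h^{1/4}\min\{z,1\}^2$. This is below $c\Sigma(z)$ for small $h$.

If $z>h^{-3/4}$, then $\sqrt{\Sigma(z)}\ge z\sigma\sqrt h-\sqrt{L_1}\beta\ge z\sigma\sqrt h/2$ for small $h$. So $c\Sigma(z)\ge c\sigma^2hz^2/4\ge L_2hz$ for small $h$.

In both cases the threshold for $h$ does not depend on $z$. ∎

**Theorem 3.1.** *Consider the mean-variance problem in the Black–Scholes case with $\kappa\in(0,1)$. Equilibria exist for all small $h$.*

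*(i) If (1.3) holds, then $J^h\to J^*$, and there are equilibrium plans whose revenues converge to $R^*$ in $L^2$.*

*(ii) If (1.3) fails, then $\limsup_{h\to0}J^h<J^*$.*

*In particular, $J^h\to J^*$ for every $x>0$ if and only if $\kappa\le(\sqrt5-1)/2$.*

*Proof.* Existence follows from Proposition 3.2. We also note that $J(a^h)\to J^*$ implies $R^h\to R^*$ in $L^2$. Indeed, Proposition 3.1 gives $\mathrm{Var}[R^h-R^*]\to0$, and then the means converge too.

(i) By (3.5), Proposition 3.2 applies to every $b_0<b^*$. With $\xi=\min\{1,x/b_0\}$, Lemma 3.1 gives
$$
\liminf_{h\to0}J^h\ge x+b_0\xi^\nu\big(F(b_0,\xi)-cL\beta\big).
$$
Let $\beta\downarrow0$ and then $b_0\uparrow b^*$. The right side tends to $J(a^*)=J^*$.

(ii) Now $2cb^*>1$. Suppose that equilibrium plans satisfy $J(a^h)\to J^*$ along some sequence $h\to0$. Let $t_h$ be the first trading date at or after time $1$, and let $\bar X=\sup_{s\ge1}X_s$. The self at $t_h$ could sell everything, so
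$$
\mathbb E_{t_h}[R^h]-c\,\mathrm{Var}_{t_h}[R^h]\ge C^h_{t_h}\ge R^h-\bar X .
$$
Passing to the limit in probability and using $R^*\ge C_1^*$ gives $M_1^*-cV_1^*\ge-\bar X$. The left side is $\mathcal F_1$-measurable, and $\mathbb P_1(\bar X\le2X_1)=1-2^{-\nu}>0$. By (3.2), therefore,
$$
M_1^*\,(1-2cb_1+cM_1^*)\ge-2X_1\quad\text{a.s.}
$$
Choose $\eta>0$ with $2cb^*>1+\eta$. With positive probability, $B_1$ is so close to $B_0$ that $2cb_1\ge1+\eta$, while $X_1$ is as small as we wish. The left side is then negative and of order $X_1^\nu$. Since $\nu<1$, this is a contradiction.

Finally, (1.3) holds for all $x$ exactly when $\kappa(1+\kappa)\le1$. ∎

**Remark 3.1.** The equilibria above are pure and depend on the past. We make no claim about equilibria that are Markov in price and inventory, or about robustness to renegotiation. When (1.3) fails, we have not identified the limit of $J^h$.

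## 4. Comparison with Pre-Commitment

Theorem 3.1 settles when commitment is dispensable for the mean-variance investor. For the mean-standard deviation investor it is dispensable only when she would sell at once anyway.

**Proposition 4.1.** *In the Black–Scholes case let $K^*$ be the supremum of $K$ over all plans, and let $\hat c=\kappa/\sqrt{1-\kappa^2}$. Then $c^*<\hat c$. If $c\ge\hat c$, then $K^*=x$. If $c<\hat c$, then $K^*>x\,k(\kappa,c)$.*

*Proof.* Repeat the construction of $a^*$ and $H$ with $x$ in place of $b^*$. By (3.2), the resulting plan has $U_0=\kappa x$ and $V_0=(1-\kappa^2)x^2$. So $K^*>x$ when $c<\hat c$.

For this $H$ we have $\mathbb E[H]=(1-\kappa^2)x/\kappa$ and $\mathrm{Var}[H]=(1-\kappa^2)x^2$. The bound on $\mathbb E[HX_\tau]$ in the proof of Proposition 3.1 gives $\mathbb E[HR]\le x\,\mathbb E[H]$ for every plan. By the Cauchy–Schwarz inequality, $U_0\le\hat c\sqrt{V_0}$. So $K^*=x$ when $c\ge\hat c$.

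By Lemma 2.3(iv), $\Gamma(r)^2<1/Q<\hat c^2$, so $c^*<\hat c$.

It remains to treat $c\le c^*$. The function $f_{r_c}$ has positive slope at $\ell_1-1$, so $u_c>\ell_1-1$. For $r$ slightly below $r_c$ there is thus a trailing plan with parameter $r$ and $U_0=xu_c$. By Lemma 2.3(v), its variance is strictly smaller than that of the optimal consistent plan. ∎

**Example 4.1.** Let $\kappa=1/2$. In the variable $s$ of Appendix A.1,
$$
\Gamma=\frac{\sqrt s\,(4+3s)}{\sqrt6\,(2+s)^2},
$$
which is largest at $s=1+\sqrt{11/3}$. This gives $c^*\approx0.368$, while $\hat c\approx0.577$.

At $c=c^*$ the optimal consistent plan has $d\approx0.166$, $\xi_c\approx0.496$ and value $\approx1.096\,x$. Any further increase of $c$ brings the value down to $x$. A mean-variance investor in the same market approaches her pre-commitment value for every $c$ and every $x$.

## Appendix A. Computation details

### A.1. Proof of Lemma 2.1

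Put $s=(1+\kappa)(1-r)/r$, which decreases from $\infty$ to $0$ as $r$ increases. Then $A/r=1+\nu s$, and
$$
\psi(s):=1-\frac1{\ell(r)}=1-\Big(1+\frac s{1+\kappa}\Big)(1+\nu s)^{-1/\nu},\qquad \Gamma=\psi(s)\sqrt{\frac{1+\kappa}s}.
$$
We have $\psi(0)=0$, $\psi(\infty)=1$ and
$$
\psi'(s)=\frac\kappa{1+\kappa}(1+s)(1+\nu s)^{-1-1/\nu}>0 .
$$
This proves the claim about $\ell$ and shows that $\Gamma$ vanishes at both ends.

The derivative of $\Gamma$ in $s$ has the sign of $\chi=2s\psi'-\psi$. Here $\chi(0)=0$, $\chi(\infty)=-1$, and
$$
\chi'(s)=\psi'(s)\,\frac{(1-s)\big(1+(1+\kappa)s\big)}{(1+s)(1+\nu s)} .
$$
So $\chi$ changes sign exactly once.

Finally, $(m_r(\xi)/\xi)'=-\kappa(A\xi^\nu-r)/(\nu\xi^2)$, which is negative for $\xi>d$. ∎

### A.2. Proof of Lemma 2.3

By Lemma 2.1, $(b,\xi)$ are continuous coordinates on $\{z>0,\ \ell_1z\le m\le\ell(r)z\}$, depending continuously on $r$. At $\xi=1$ both formulas for $\Phi$ give $A(1-r)b^2$. This proves continuity, and homogeneity is clear.

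*The region $\ell_1z\le m<\ell(r)z$.* Here $N=2bm-rb^2$ and $\nu m=Awb^\kappa-\kappa rb$. Differentiating the second relation gives
$$
(m_r(\xi)-r)\,db=\frac{dm}\kappa-\frac{Ab^\kappa}{\kappa\nu}\,dw .
$$
Hence
$$
N_m=\frac{2(1+\kappa)}\kappa\,b,\qquad N_w=-\frac{2A}{\kappa\nu}\,b^{1+\kappa}.
$$
The Hessian of $N$ is the quadratic form $2(1+\kappa)(m_r(\xi)-r)(db)^2$, which is nonnegative. Also
$$
\Phi_z=-\frac{2Ab}{\kappa}\,\xi^{-\kappa},\qquad \Phi_z+\Phi_m=\frac{2b}\kappa\big(1+\kappa-A\xi^{-\kappa}-\kappa m_r(\xi)\big).
$$
The last bracket vanishes at $\xi=1$ and has derivative $\kappa A\xi^{-1-\kappa}(1-\xi)$. So it is negative for $\xi<1$.

*The region $z<m\le\ell_1z$.* Here $\Phi_z<0$ and $\Phi_z+\Phi_m=0$. Moreover $N_{mm}=2(1+Q)$, and the Hessian determinant is
$$
4Q\Big(\frac{dz}{dw}\Big)^2\Big(1-\frac{m-z}{\kappa(1-r)z}\Big)\ge0 .
$$
For $m\le z$ we have $\Phi=0$. This proves (ii) and (iii).

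*The junction $\xi=1$.* From both sides, $\Phi_m=-\Phi_z=2Ab/\kappa$ and $N_{mm}=2/(1-A)$. The other second derivatives then agree by Euler's relation. This proves (i).

*Property (iv).* The ratio equals $\Phi(z,z+1)$ evaluated on the same ray. Its monotonicity follows from the sign of $\Phi_z+\Phi_m$. At $\xi=d$ it equals $r(1-r)/(r-d)^2$.

*Property (v).* Write $y=m_r(\xi)\in(r,\ell_1)$, which decreases as $m/z$ increases. Then
$$
\partial_m\sqrt\Phi=\frac{1+1/\kappa-y}{\sqrt{2y-y^2-r}} .
$$
The derivative of the right side in $y$ has the sign of $y-\ell_1<0$. This gives strict convexity. Differentiating in $r$ at fixed $(z,m)$ gives
$$
\partial_r\Phi=\frac{b^2}\nu\big(1+\kappa-2\kappa\xi^\nu\big)>0 .\qquad∎
$$

### A.3. Proof of (3.4)

The function $F$ is affine in $b$, and $F(0,\xi)\ge\kappa$. So it suffices to show that $F(\bar b,\xi)\ge0$. With $q=2c\bar b$ and $y=\xi^\nu\in[0,1]$,
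$$
F(\bar b,\xi)=(1+\kappa)(1-q)+\tfrac12q(1+\kappa)^2y-y^{\kappa/\nu}.
$$
If $\kappa\ge1/2$, use $y^{\kappa/\nu}\le y$. If $\kappa<1/2$, use $y^{\kappa/\nu}\le1+(\kappa/\nu)(y-1)$. Either way we obtain a lower bound that is affine in $y$.

At $y=1$ this bound equals $\kappa-q(1-\kappa^2)/2\ge\kappa/2$. At $y=0$ it equals $(1+\kappa)(1-q)\ge0$ in the first case. In the second case $q=\kappa/(1-\kappa^2)$, and it equals $\kappa$. ∎
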